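\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{eg}{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\row}{\mathbf{row}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\re}{Re}

\title{\Large\bf Worst-case rates and minimal kernels\\ for robust Kaczmarz methods}
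\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ke and Luo proved that a Kaczmarz sweep followed by a correction on an approximate kernel converges uniformly on nearly singular systems, provided that the perturbation and the relaxation parameter are small. We remove both restrictions and find the worst-case rate for every ill-conditioned spectrum. Suppose that the limit matrix has $m$ unit rows and squared singular values $\lambda_1\ge\dots\ge\lambda_m$, the smallest positive one being $\mu$. In the singular limit, the worst-case factor per iteration for the squared error is
\[
1-\frac{4\tau\mu}{\bigl(\sqrt{\tau^2+\Lambda^2}+O(\mu)\bigr)^2},\qquad
\tau=\frac2\omega-1,\qquad \Lambda=\frac1m\sum_{j=1}^{m-1}\lambda_j\cot\frac{j\pi}m,
\]
for all relaxation parameters $\omega\in(0,2)$, with an absolute implied constant. The upper bound is nonasymptotic and allows any correction space. The lower bound comes from complex circulant matrices. If only a block of independent rows is swept, we find the worst case exactly for every interval containing the spectrum of that block. We also show that the kernel need not be recomputed when the perturbation changes. For families of full row rank we identify the smallest parameter-independent kernel that gives uniform convergence.
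\end{abstract}

\section{Introduction}

Consider a consistent linear system $Ax=b$, where $A$ is a real or complex $m\times n$ matrix with rows $a_1^*,\dots,a_m^*$. The Kaczmarz method is unaffected by row scaling, so we take $\nm{a_j}=1$. One sweep with relaxation parameter $\omega\in(0,2)$ consists of the updates
\begin{equation}\label{eq:sweep}
x\leftarrow x+\omega(b_j-a_j^*x)\,a_j,\qquad j=1,\dots,m.
\end{equation}
Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $AA^*$, and put $r=\rank A$ and $\tau=2/\omega-1$. We speak of a \emph{gain} $\rho$ when the squared error after $k$ iterations is $O((1-\rho)^k)$.

The sweep \eqref{eq:sweep} is equivalent to successive over-relaxation (SOR) for $AA^*$. Oswald \cite{Os} proved that, for $r=m$, a suitable $\omega$ gives a gain of order $\lambda_r/(\lambda_1\log m)$, and showed with Toeplitz matrices that the logarithm can occur. Oswald and Zhou \cite{OZ15} treated rank-deficient matrices and replaced $\log m$ by $\log r$. For $\omega=1$ and prescribed $\lambda_1$, Sun and Ye \cite{SY} obtained upper and lower bounds that differ by a factor of order $\log^2m$. More recently, also for $\omega=1$, Yu and Diakonikolas \cite{YD} proved the gain $\lambda_r/(\lambda_r+\nm L^2)$. Here $L$ is the strictly lower triangular part of $AA^*$, which they bound by $\nm L\le(1+\frac12\lceil\log_2r\rceil)\lambda_1$.

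\subsection{Motivation}

These gains vanish with $\lambda_r$. Building on the work of Lee, Wu, Xu and Zikatanov \cite{LWXZ}, Ke and Luo \cite{KL} studied families $A(\epsilon)$ whose rank drops at $\epsilon=0$ while a block of rows $A_0(\epsilon)$ keeps its rank. Their kernel-augmented Kaczmarz method (KaK) follows each sweep with a correction on the \emph{approximate kernel} $\ker A_0(\epsilon)\cap\row(A(\epsilon))$. (A related randomized method, which enforces a block of equations exactly, is due to Lok and Rebrova \cite{LR}.) For unit rows and $\omega<2/(1+\lambda_1)$, their main result \cite[Theorem 4.1]{KL} gives the gain
\begin{equation}\label{eq:KL}
C_0\bigl(\min\{1,\sigma_0(\epsilon)\}-C_1(\epsilon)\bigr),\qquad
C_0=\frac{4(\tau-\lambda_1)}{\bigl(\tau+1+\lfloor\log_2(2m)\rfloor\lambda_1+2\sqrt{\lambda_1}\bigr)^2}.
\end{equation}
As $\epsilon\to0$, the term $C_1(\epsilon)$ tends to zero and $\sigma_0(\epsilon)$ tends to the smallest positive eigenvalue of $A_0(0)A_0(0)^*$.

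The bound \eqref{eq:KL} is guaranteed to be positive only for small $\epsilon$, and it never covers $\omega=1$. No lower bound accompanies it. The method also needs a new null space computation for each $\epsilon$. We therefore ask two questions: \emph{how fast does KaK converge in the worst case, and which correction spaces make it robust?}

\subsection{Main contributions}

We allow any correction space $K\subset\row(A)$ and apply the correction without relaxation, which costs the same. The relaxed correction of \cite{KL} is treated in Remark~\ref{rem:relaxed}. Let $\delta$ be the maximum of $\nm{Ax}^2$ on the unit ball of $K$. Let $\mu$ be its minimum over the unit vectors of $\row(A)$ orthogonal to $K$.

\begin{itemize}
\item \textbf{The rate for every spectrum} (Theorems~\ref{thm:main} and \ref{thm:lower}). For every proper subspace $K\ne\{0\}$ and every $\omega\in(0,2)$, KaK has the gain
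\begin{equation}\label{eq:intro}
\frac{4\tau\mu}{\bigl(\sqrt{\tau^2+\Lambda^2}+4\delta+200\mu\bigr)^2},\qquad
\Lambda=\frac1m\sum_{j=1}^{m-1}\lambda_j\cot\frac{j\pi}m\le\frac1\pi\sum_{j}\frac{\lambda_j}j .
\end{equation}
For the approximate kernel, $\delta\to0$ and $\mu$ tends to the smallest positive eigenvalue of $A(0)A(0)^*$, which is at least $\sigma_0(0)$. Conversely, every limit spectrum with $\Lambda\ge18\mu$ belongs to a family whose limiting gain is at most $4\tau\mu/(\sqrt{\tau^2+\Lambda^2}-9\mu)^2$ for all $\omega$. Thus the best worst-case gain is $(2\mu/\Lambda)(1+O(\mu/\Lambda))$, and $\omega=2/(1+\Lambda)$ achieves it. In particular, the logarithm in \eqref{eq:KL} disappears whenever $\lambda_j/\lambda_1$ decays like a power of $j$.

\item \textbf{An exact worst case} (Theorem~\ref{thm:exact}). With the approximate kernel, it is enough to sweep over $A_0$. Suppose that the spectrum of $A_0A_0^*$ lies in a given positive interval. Then the largest possible convergence factor is attained in an explicit one-parameter family of circulant matrices, for every size and every $\omega$. This is also the exact solution of the worst-case problem for SOR on Hermitian matrices with unit diagonal and given spectral bounds.

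\item \textbf{Minimal parameter-independent kernels} (Theorems~\ref{thm:one} and \ref{thm:fixed}). The method is robust exactly when $\mu$ stays away from zero. For families of full row rank, there is a smallest fixed space $S$ for which $K=A(\epsilon)^*S$ is robust. For analytic families of any rank, a robust $S$ exists whose dimension is at most the sum of the orders to which the nonzero singular values vanish. This dimension bound is attained.
\end{itemize}

Our upper bounds hold for real and complex matrices. The extremal matrices are complex in general, although real ones suffice for the logarithmic worst case (Remark~\ref{rem:real}). The constants $200$, $18$ and $9$ are not optimized, and \eqref{eq:intro} is sharp only when $\mu/\Lambda$ is small. The lower bounds concern a prescribed row order, and reordering can do better \cite{OZ17}.

\subsection{Outline}

Section~\ref{sec:pre} defines the method and proves the estimates for triangular truncation that we need. Section~\ref{sec:kernel} characterizes robust correction spaces. Section~\ref{sec:rate} proves \eqref{eq:intro}, and Section~\ref{sec:worst} constructs the slowest systems. Section~\ref{sec:conc} lists what remains open.

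\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Throughout, $m\ge3$. We write $\dual{x,y}=y^*x$, and $\nm\cdot$ is the Euclidean or spectral norm. The spectral radius is $\spr$, and $P_U$ is the orthogonal projection onto a subspace $U$. Real matrices and subspaces are complexified when convenient, which changes none of the quantities below.

Split the Gram matrix as $G=AA^*=I+L+L^*$ with $L$ strictly lower triangular, and set
\[
H=L-L^*,\qquad M=\omega^{-1}I+L=\tfrac12(\tau I+G+H).
\]
For $0<x<m$ let $c_x=m^{-1}\cot(\pi x/m)$. This is decreasing in $x$, with $c_{m-x}=-c_x$ and $c_x\le1/(\pi x)$. Define
\begin{equation}\label{eq:LG}
\begin{aligned}
\Lambda&=\sum_{j=1}^{m-1}c_j\lambda_j=\sum_{j<m/2}c_j(\lambda_j-\lambda_{m-j}),\\
\Gamma&=\sum_{j=1}^{m}c_{j-1/2}\lambda_j=\sum_{j\le m/2}c_{j-1/2}(\lambda_j-\lambda_{m+1-j}),
\end{aligned}
\end{equation}
and put $R=\sqrt{\tau^2+\Lambda^2}$. All terms of the two sums on the right are nonnegative.

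\subsection{The kernel-augmented method}

Let $V=\row(A)$ be the range of $A^*$, and let $x_{LS}=A^+b$. Choose a subspace $S\subset\C^m$, spanned by the columns of a matrix $W$, and set $K=A^*S$ and $U=V\cap K^\perp$. Every subspace $K$ of $V$ arises in this way. Starting from $x_0\in V$, KaK applies one sweep \eqref{eq:sweep} to $x_k$, obtaining $\tilde x_k$, and then sets
\[
x_{k+1}=\tilde x_k+(W^*A)^+W^*(b-A\tilde x_k)=\tilde x_k+P_K(x_{LS}-\tilde x_k).
\]
Its error operator is
\[
T=P_UE,\qquad E=(I-\omega a_ma_m^*)\cdots(I-\omega a_1a_1^*).
\]
Since $T$ vanishes on $V^\perp$, its norm and spectral radius are the same on $V$ and on $\C^n$. If $U=\{0\}$, then $T=0$. Otherwise we define
\[
\mu=\min_{u\in U,\ \nm u=1}\nm{Au}^2>0,\qquad \delta=\nm{AP_K}^2 .
\]
The following identities are classical; see for instance \cite{OZ17}.

\begin{lem}\label{lem:energy}
We have $E=I-A^*M^{-1}A$, and for all $x$,
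\[
\nm x^2-\nm{Ex}^2=\tau\nm{M^{-1}Ax}^2,\qquad \nm x^2-\nm{E^*x}^2=\tau\nm{M^{-*}Ax}^2 .
\]
\end{lem}

\begin{proof}
Put $x^0=x$, $y_j=\omega a_j^*x^{j-1}$ and $x^j=x^{j-1}-y_ja_j$. Then $\omega^{-1}y_j+\sum_{l<j}G_{jl}y_l=a_j^*x$, that is, $My=Ax$. Moreover $Ex=x-A^*y$ and $\nm{x^{j-1}}^2-\nm{x^j}^2=\tau|y_j|^2$. Summation gives the first identity. The second is the same identity for the reversed sweep.
\end{proof}

\begin{Def}[{\cite[Definitions 3.1 and 3.2]{KL}}]
Let $A(\epsilon)$, $0\le\epsilon\le\bar\epsilon$, be a continuous family without zero rows, split into row blocks $A_0(\epsilon)$ and $A_1(\epsilon)$. It is \emph{nearly singular} if $\rank A_0(\epsilon)=r_0$ is constant, $\rank A(0)=r_0$, and $\rank A(\epsilon)>r_0$ for $\epsilon>0$. Its \emph{approximate kernel} is $K=\ker A_0(\epsilon)\cap\row(A(\epsilon))$.
\end{Def}

Row normalization preserves this definition. For the approximate kernel we have $U=\row(A_0(\epsilon))$. The projection $P_U$ is continuous in $\epsilon$ because the rank is constant, and at $\epsilon=0$ it projects onto $\row(A(0))$. Now $\mu$ is the $r_0$-th largest eigenvalue of $P_UA^*AP_U$, and $\delta=\nm{A(I-P_U)}^2$. Writing $\lambda_{\min}^+$ for the smallest positive eigenvalue, we obtain
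\begin{equation}\label{eq:limit}
\mu(\epsilon)\ge\lambda_{\min}^+\bigl(A_0(\epsilon)A_0(\epsilon)^*\bigr),\qquad
\lim_{\epsilon\to0}\mu(\epsilon)=\lambda^+_{\min}\bigl(A(0)A(0)^*\bigr),\qquad \lim_{\epsilon\to0}\delta(\epsilon)=0 .
\end{equation}
Also $T(\epsilon)\to P_{\row(A(0))}E(0)$, so $\spr T(\epsilon)$ has a limit.

\subsection{Triangular truncation}

\begin{lem}\label{lem:compare}
We have
\begin{gather}
\Lambda\le\frac1\pi\sum_j\frac{\lambda_j}j\le\frac{\lambda_1}\pi\bigl(1+\ln\lceil m/\lambda_1\rceil\bigr),\qquad
\Gamma\le\lfloor\log_2m\rfloor\lambda_1,\label{eq:log}\\
\Gamma\le3\Lambda+\lambda_{m-1},\qquad \lambda_1\le6\Lambda+3\lambda_{m-1}.\label{eq:compare}
\end{gather}
\end{lem}

\begin{proof}
The bounds for $\Lambda$ follow from $c_j\le1/(\pi j)$, $\lambda_j\le\lambda_1$ and $\sum_j\lambda_j=m$. The bound for $\Gamma$ in \eqref{eq:log} follows from $c_{j-1/2}\le1/j$ and $\sum_{j\le m/2}1/j\le\lfloor\log_2m\rfloor$.

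The first inequality in \eqref{eq:compare} is linear in $(\lambda_j)$. It therefore suffices to check it for the sequences consisting of $s$ ones followed by $m-s$ zeros. If $s\ge m-1$, then $\Gamma\le c_{1/2}<1=\lambda_{m-1}$. If $1\le s\le m-2$, put $p=\min\{s,m-1-s\}$, so that $1\le p\le(m-1)/2$. By the antisymmetry of $c_x$, and since $c_{p+1/2}\ge0$,
\[
\Lambda=\sum_{j=1}^pc_j,\qquad \Gamma\le\sum_{j=1}^{p+1}c_{j-1/2}\le c_{1/2}+c_{3/2}+\sum_{j=2}^pc_j .
\]
With $a=\pi/(2m)\le\pi/6$ we have $(c_{1/2}+c_{3/2})/c_1=8\cos^2a/(4\cos^2a-1)\le3$. Hence $\Gamma\le3\Lambda$ in this case.

Finally, $\Gamma\ge c_{1/2}(\lambda_1-\lambda_m)$ and $c_{1/2}\ge1/2$. So $\lambda_1\le2\Gamma+\lambda_m\le6\Lambda+3\lambda_{m-1}$.
\end{proof}

Part (i) of the next lemma is a finite-dimensional form of an estimate of Gohberg and Krein for Volterra operators \cite[Chapter III]{GK}, and the duality argument goes back to that theory. Mathias \cite{Ma} obtained the corresponding cotangent formula for the spectral norm. Part (ii) is the refinement we need: on vectors that $G$ nearly annihilates, the half-integer nodes in $\Gamma$ can be replaced by integer nodes.

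\begin{lem}\label{lem:cot}
For every unit vector $v\in\C^m$,
\[
\text{\rm(i)}\ \ |\dual{Hv,v}|\le\Gamma,\qquad\qquad \text{\rm(ii)}\ \ |\dual{Hv,v}|\le\Lambda+\tfrac65\nm{Gv}.
\]
\end{lem}

\begin{proof}
By continuity, and after a diagonal unitary similarity, we may assume that $v_j=\sqrt{p_j}>0$ with $\sum_jp_j=1$. Then $\ii\dual{Hv,v}=\tr(GN)$, where $N$ is the Hermitian matrix with entries $N_{lj}=\ii\sgn(j-l)\sqrt{p_lp_j}$. Let $N'$ and $G'$ be the compressions of $N$ and $G$ to $v^\perp$. Since $N$ is purely imaginary and $v$ is real, the spectra of $N$ and $N'$ are symmetric about zero.

Let $t>0$ be an eigenvalue of $N$ or $N'$, with eigenvector $f=(\sqrt{p_j}\,\phi_j)_j$. Then $Nf=tf+\sigma v$. In the first case $\sigma=0$, and in the second case $f\perp v$ and $\sigma=\dual{Nf,v}$. Put
\[
s_l=\ii\sigma+\sum_{j>l}p_j\phi_j-\sum_{j\le l}p_j\phi_j,\qquad 0\le l\le m.
\]
The eigenvalue equation reads $t\phi_l=\frac\ii2(s_{l-1}+s_l)$, while $s_{l-1}-s_l=2p_l\phi_l$. Therefore
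\[
s_l=\frac{t-\ii p_l}{t+\ii p_l}\,s_{l-1},\qquad s_m=e^{-2\ii\Phi(t)}s_0,\qquad \Phi(t):=\sum_{l=1}^m\arctan\frac{p_l}t .
\]
The number $s_0$ depends linearly on $f$ and determines it. Hence $t$ is simple and $s_0\ne0$. For $N$ we have $s_m=-s_0$, so $\Phi(t)\in\{\pi/2,3\pi/2,\dots\}$. For $N'$ we have $s_m=s_0$, so $\Phi(t)\in\{\pi,2\pi,\dots\}$. The function $\Phi$ is strictly decreasing, and $\Phi(t)\le m\arctan(1/(mt))$ by concavity. Thus the $j$-th largest positive eigenvalue is at most $c_{j-1/2}$ for $N$, and at most $c_j$ for $N'$.

Recall that $\tr(XY)\le\sum_jx_jy_j$ for Hermitian matrices with decreasingly ordered eigenvalues $x_j$ and $y_j$. Applying this to $G$ and $\pm N$, and pairing opposite eigenvalues as in \eqref{eq:LG}, proves (i).

In the same way, $|\tr(G'N')|\le\sum_{j<m}c_j\lambda_j'$, where $\lambda_1'\ge\dots\ge\lambda'_{m-1}$ are the eigenvalues of $G'$. By interlacing, $\lambda_j'\le\lambda_j$. Moreover $\sum_{j<m}(\lambda_j-\lambda_j')=\dual{Gv,v}-\lambda_m$ and $|c_j|\le1/\pi$. Hence
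\[
|\tr(G'N')|\le\Lambda+\dual{Gv,v}/\pi .
\]
Since $\dual{Nv,v}=0$, we have $\tr(GN)=\tr(G'N')+2\re\dual{Nv,P_{v^\perp}Gv}$. The number $\sum_{j>l}p_j-\sum_{j<l}p_j$ is the mean of $1-2x$ over the interval $[\sum_{j<l}p_j,\sum_{j\le l}p_j]$. By Jensen's inequality, $\nm{Nv}^2\le\int_0^1(1-2x)^2\,dx=1/3$. Altogether,
\[
|\tr(GN)|\le\Lambda+\frac1\pi\dual{Gv,v}+\frac2{\sqrt3}\nm{P_{v^\perp}Gv}
\le\Lambda+\Bigl(\frac1{\pi^2}+\frac43\Bigr)^{1/2}\nm{Gv},
\]
and the last constant is less than $6/5$.
\end{proof}

As $H$ is skew-Hermitian, part (i) gives $\nm H\le\Gamma$, and so
\begin{equation}\label{eq:M}
2\nm M\le\sqrt{\tau^2+\Gamma^2}+\lambda_1 .
\end{equation}
We use part (ii) in the following bilinear form.

\begin{lem}\label{lem:bilinear}
For all $y,v\in\C^m$,
\[
|\dual{(\tau I+H)y,v}|\le R\nm y\nm v+\tfrac65\bigl(\nm{Gy}\nm v+\nm y\nm{Gv}\bigr).
\]
\end{lem}

\begin{proof}
Let $f,g$ be unit vectors, with the phase of $g$ chosen so that $\dual{\ii Hf,g}\ge0$. By polarization, Lemma~\ref{lem:cot}(ii) and the Cauchy--Schwarz inequality,
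\[
4|\dual{Hf,g}|\le\sum_\pm\Bigl(\Lambda\nm{f\pm g}^2+\tfrac65\nm{f\pm g}\nm{G(f\pm g)}\Bigr)
\le4\Lambda+\tfrac65\cdot2\sqrt2\,\bigl(\nm{Gf}^2+\nm{Gg}^2\bigr)^{1/2}.
\]
By homogeneity, all $f,g\in\C^m$ satisfy
\begin{equation}\label{eq:pol}
2|\dual{Hf,g}|\le2\Lambda\nm f\nm g+\tfrac65\sqrt2\,\bigl(\nm{Gf}\nm g+\nm f\nm{Gg}\bigr).
\end{equation}
Now let $y,v$ be unit vectors with $\dual{(\tau I+H)y,v}\ge0$, which is no loss of generality. Put $f=(y+v)/2$ and $g=(y-v)/2$, so that $\nm f^2+\nm g^2=1$. Taking real parts and using \eqref{eq:pol}, we get
\begin{align*}
\dual{(\tau I+H)y,v}&=\tau(\nm f^2-\nm g^2)-2\re\dual{Hf,g}\\
&\le\tau(\nm f^2-\nm g^2)+2\Lambda\nm f\nm g+\tfrac65\bigl(2\nm{Gf}^2+2\nm{Gg}^2\bigr)^{1/2}.
\end{align*}
The first two terms sum to at most $R$, by the Cauchy--Schwarz inequality. The last term equals $\frac65(\nm{Gy}^2+\nm{Gv}^2)^{1/2}$.
\end{proof}

\section{Robust Kernels}\label{sec:kernel}

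\subsection{A necessary and sufficient condition}

A lower bound on $\mu$ is a form of the weak approximation property of algebraic multigrid, and the next proof is the standard two-grid argument \cite{Br,FVZ} combined with \eqref{eq:M}.

\begin{thm}\label{thm:one}
For every proper subspace $K$ of $V$ and every $\omega\in(0,2)$,
\[
\frac{4\tau\mu}{\bigl(\sqrt{\tau^2+\Gamma^2}+\lambda_1\bigr)^2}\le\frac{\tau\mu}{\nm M^2}\le1-\nm T^2\le\frac{4\mu}\tau .
\]
\end{thm}

\begin{proof}
Since $\nm T=\nm{E^*P_U}$, Lemma~\ref{lem:energy} gives
\[
1-\nm T^2=\tau\min_{u\in U,\ \nm u=1}\nm{M^{-*}Au}^2 .
\]
The lower bounds follow from this and \eqref{eq:M}. For the upper bound, $M+M^*\succeq\tau I$ implies $\nm{M^{-1}}\le2/\tau$.
\end{proof}

Fix $\omega\in(0,2)$ and call a family of correction spaces \emph{robust} if $\sup_{0<\epsilon\le\bar\epsilon}\nm{T(\epsilon)}<1$. Since $\lambda_1\le m$, Theorem~\ref{thm:one} shows that this holds if and only if $\inf_\epsilon\mu(\epsilon)>0$. By \eqref{eq:limit} and compactness, the approximate kernel is robust on the whole interval $(0,\bar\epsilon]$, for every $\omega$.

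\begin{rem}[Relaxed correction]\label{rem:relaxed}
In \cite{KL} the kernel correction is also multiplied by $\omega$. That iteration is a plain sweep over the rows of $A$ followed by an orthonormal basis of $K$. For this longer matrix, the smallest positive squared singular value is
\[
\hat\mu=\min_{x\in V,\ \nm x=1}\bigl(\nm{Ax}^2+\nm{P_Kx}^2\bigr)\ge\frac\mu{1+\mu+\delta},
\]
where the inequality follows from $\sqrt\mu\,\nm{P_Ux}\le\nm{Ax}+\sqrt\delta\,\nm{P_Kx}$. Its triangular matrix is $\diag(M,\omega^{-1}I)$ plus a block of norm $\sqrt\delta$, and $\nm M\ge\omega^{-1}$. Theorem~\ref{thm:one}, applied with the zero correction space, gives the one-step gain
\[
\frac{4\tau\hat\mu}{\bigl(\sqrt{\tau^2+\Gamma^2}+\lambda_1+2\sqrt\delta\bigr)^2}
\qquad\text{for all }\omega\in(0,2)\text{ and all }\epsilon .
\]
By \eqref{eq:log} and $\delta\le\lambda_1$, this always exceeds the gain $C_0\hat\mu$ of \cite[Lemma 4.1]{KL}, from which \eqref{eq:KL} is derived.
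\end{rem}

\subsection{The smallest parameter-independent kernel}

In this subsection only, the rows of $A(\epsilon)$ are not normalized, but their norms are bounded above and away from zero. We call a fixed subspace $S$ robust if the family $K=A(\epsilon)^*S$ is robust. Row normalization changes $\nm{A(\epsilon)u}$ by a bounded factor. Hence $S$ is robust if and only if there is a constant $C$, independent of $\epsilon$, such that
\begin{equation}\label{eq:crit}
\nm u\le C\nm{A(\epsilon)u}\qquad\text{whenever } u\in\row(A(\epsilon))\text{ and }A(\epsilon)u\perp S .
\end{equation}

If $A$ is analytic at $0$, it has a Smith form over the ring of convergent power series:
\begin{equation}\label{eq:smith}
X(\epsilon)A(\epsilon)Y(\epsilon)=\begin{bmatrix}\diag(\epsilon^{\kappa_1},\dots,\epsilon^{\kappa_r})&0\\0&0\end{bmatrix}.
\end{equation}
Here the $\kappa_i$ are nonnegative integers, and $X,Y$ are analytic and invertible near $0$. They can be chosen real if $A$ is real. The nonzero singular values of $A(\epsilon)$ are then of exact order $\epsilon^{\kappa_i}$. Write the $i$-th row of $X(\epsilon)$ as $\sum_{j\ge0}\epsilon^jx_{ij}^*$.

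\begin{thm}\label{thm:fixed}
\begin{itemize}
\item[\rm(i)] Suppose that $A(\epsilon)$ has full row rank for $0<\epsilon\le\bar\epsilon$. Then $S$ is robust if and only if it contains
\[
S_*=\Bigl\{f:\ \sup_{0<\epsilon\le\bar\epsilon}\nm{A(\epsilon)^+f}<\infty\Bigr\}^\perp .
\]
\item[\rm(ii)] Suppose that $A$ is analytic at $0$, of any rank, and that $\bar\epsilon$ is sufficiently small. Then
\[
S_0=\Span\{x_{ij}:\ 1\le i\le r,\ 0\le j<\kappa_i\}
\]
is robust, and $\dim S_0\le\sum_i\kappa_i$. If $r=m$, then $S_0=S_*$.
\end{itemize}
\end{thm}

\begin{proof}
(i) The vectors $u$ in \eqref{eq:crit} are exactly the vectors $A(\epsilon)^+f$ with $f\in S^\perp$, and $A(\epsilon)u=f$. So \eqref{eq:crit} says that $A(\epsilon)^+$ is uniformly bounded on $S^\perp$. In finite dimensions this is equivalent to $S^\perp\subset S_*^\perp$.

(ii) Let $u\in\row(A(\epsilon))$ and suppose that $f=A(\epsilon)u$ is orthogonal to $S_0$. For $i\le r$, the numbers
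\[
h_i=\epsilon^{-\kappa_i}(X(\epsilon)f)_i=\sum_{j\ge\kappa_i}\epsilon^{j-\kappa_i}x_{ij}^*f
\]
are $O(\nm f)$ uniformly in $\epsilon$. For $i>r$ we have $(X(\epsilon)f)_i=0$ by \eqref{eq:smith}. Hence $\tilde u=Y(\epsilon)(h_1,\dots,h_r,0,\dots,0)^\top$ solves $A(\epsilon)\tilde u=f$. Since $u$ is the solution of least norm, $\nm u\le\nm{\tilde u}=O(\nm f)$. This is \eqref{eq:crit}.

If $r=m$, part (i) now gives $S_*\subset S_0$. Conversely, let $A(\epsilon)^+f$ be bounded. By \eqref{eq:smith}, the $i$-th entry of $Xf=(XA)A^+f$ is $O(\epsilon^{\kappa_i})$. Therefore $f\perp x_{ij}$ for $j<\kappa_i$, which proves $S_0\subset S_*$.
\end{proof}

If $r=m$ and all $\kappa_i\le1$, then $S_*=\ker A(0)^*$, which is the space used in \cite{LWXZ} for symmetric problems. This covers Examples 1 and 2 in Section 3 of \cite{KL}. When a singular value vanishes to higher order, that space can fail.

\begin{eg}
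Let $\kappa\ge1$, and let $A(\epsilon)$ be the square matrix of order $\kappa+1$ with rows $e_1^\top,\dots,e_\kappa^\top$ and $(1,\epsilon,\dots,\epsilon^\kappa)$. Exactly one singular value tends to zero, and it has order $\epsilon^\kappa$. The first $\kappa$ entries of $A(\epsilon)^{-1}f$ are constant, and the last one is
\[
\epsilon^{-\kappa}\bigl(f_{\kappa+1}-f_1-\epsilon f_2-\dots-\epsilon^{\kappa-1}f_\kappa\bigr).
\]
So $S_*=\Span\{e_{\kappa+1}-e_1,e_2,\dots,e_\kappa\}$ has dimension $\kappa$, whereas $\ker A(0)^*$ has dimension one. Direct sums of such matrices attain the bound $\sum_i\kappa_i$ for every list of positive orders.
\end{eg}

\section{The Sharp Rate}\label{sec:rate}

Theorem~\ref{thm:one} controls a single iteration. Over many iterations one can do better, because a slowly decaying error hardly moves during a sweep. To exploit this, we add the displacement $u-Tu$ to the energy and apply Lemma~\ref{lem:bilinear}.

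\begin{thm}\label{thm:main}
Let $\omega\in(0,2)$, and let $K$ be a proper subspace of $V$. Assume that $K\ne\{0\}$ or that $\rank A<m$. Then the iterates of KaK satisfy, for all $k\ge0$,
\[
\nm{x_{k+1}-x_{LS}}^2\le4(1-\rho)^k\nm{x_0-x_{LS}}^2,\qquad
\rho=\frac{4\tau\mu}{\bigl(\sqrt{\tau^2+\Lambda^2}+4\delta+200\mu\bigr)^2}.
\]
\end{thm}

\begin{proof}
Since $T$ is a contraction with range in $U$, it suffices to show that $\nm{T^ku}^2\le4(1-\rho)^k\nm u^2$ for $u\in U$.

\emph{Step 1: constants.} We have $G=AP_UA^*+AP_KA^*$. The first summand has rank $\dim U\le m-1$ and smallest positive eigenvalue $\mu$, and the second has norm $\delta$. By Weyl's inequality, $\lambda_{m-1}\le\mu+\delta$. Put
\[
R_1=R+\mu+4\delta,\qquad \eta=\mu/R_1,\qquad \theta=1/(8\eta).
\]
By \eqref{eq:compare} and \eqref{eq:M}, $2\nm M\le9R+4\lambda_{m-1}$. Hence
\begin{equation}\label{eq:crude}
\nm M\le4.5R_1,\qquad \lambda_1\le6R_1 .
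\end{equation}

\emph{Step 2: a Lyapunov function.} For $u\in U$ define
\[
y=M^{-1}Au,\qquad d=u-Tu=P_UA^*y,\qquad \alpha=\nm y,\qquad \beta=\nm{M^{-1}Ad},
\]
and let $\Psi(u)=\nm u^2+\theta\nm d^2$. Then $\Psi(Tu)=\nm{Tu}^2+\theta\nm{Td}^2$. Lemma~\ref{lem:energy}, applied to $u$ and to $d$, gives
\begin{equation}\label{eq:drop}
\nm u^2-\nm{Tu}^2\ge\tau\alpha^2,\qquad \Psi(u)-\Psi(Tu)\ge\tau(\alpha^2+\theta\beta^2).
\end{equation}

\emph{Step 3: an upper bound for $\Psi$.} By the definition of $\mu$, there is $v\in\C^m$ with $P_UA^*v=u$ and $\nm v\le\nm u/\sqrt\mu$. The splitting of $G$ in Step 1 gives
\[
\nm{Gv}\le\nm{Au}+\delta\nm v\le\nm M\alpha+\delta\nm v,\qquad
\nm{Gy}\le\nm{Ad}+\delta\alpha\le\nm M\beta+\delta\alpha .
\]
Moreover $\nm u^2=\dual{Au,v}=\dual{My,v}$. By Lemma~\ref{lem:bilinear} and \eqref{eq:crude},
\begin{align*}
2\nm u^2&=\dual{(\tau I+H)y,v}+\dual{y,Gv}
\le R\alpha\nm v+\tfrac65\nm{Gy}\nm v+\tfrac{11}5\alpha\nm{Gv}\\
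&\le\nm v\Bigl(\bigl(R+\tfrac{17}5\delta\bigr)\alpha+\tfrac65\nm M\beta\Bigr)+\tfrac{11}5\nm M\alpha^2\\
&\le\frac{\nm u}{\sqrt\mu}\,R_1(\alpha+5.4\beta)+10R_1\alpha^2
\le\nm u^2+\frac{R_1^2}{4\mu}(\alpha+5.4\beta)^2+10R_1\alpha^2 .
\end{align*}
Also $\nm d^2=\dual{Ad,y}\le4.5R_1\alpha\beta$. Combining the two estimates, we obtain
\[
\frac{4\mu}{R_1^2}\Psi(u)\le(\alpha+5.4\beta)^2+40\eta\alpha^2+2.25\alpha\beta
\le(1+40\eta)\alpha^2+13.05\alpha\beta+30\beta^2 .
\]
Now $13.05\alpha\beta\le341\eta\alpha^2+\theta\beta^2$ and $30\beta^2=240\eta\theta\beta^2$. So the right side is at most $(1+381\eta)(\alpha^2+\theta\beta^2)$. Since $R_1^2(1+381\eta)\le(R_1+191\mu)^2\le(R+4\delta+200\mu)^2$, it follows from \eqref{eq:drop} that
\begin{equation}\label{eq:lyap}
\Psi(Tu)\le(1-\rho)\Psi(u)\qquad\text{for all }u\in U.
\end{equation}

\emph{Step 4: the prefactor.} Let $u_j=T^ju$. If $\nm{u_{j+1}}^2\le(1-\rho)\nm{u_j}^2$ for all $j<k$, we are done. Otherwise let $j$ be the first index at which this fails, and let $\alpha$ and $d$ be associated with $u_j$. By \eqref{eq:drop}, $\alpha^2\le\rho\nm{u_j}^2/\tau\le4\mu\nm{u_j}^2/R_1^2$. Hence $\theta\nm d^2\le\theta\lambda_1\alpha^2\le3\nm{u_j}^2$ by \eqref{eq:crude}. Using \eqref{eq:lyap}, we conclude that
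\[
\nm{u_k}^2\le\Psi(u_k)\le(1-\rho)^{k-j}\Psi(u_j)\le4(1-\rho)^{k-j}\nm{u_j}^2\le4(1-\rho)^k\nm u^2 .\qedhere
\]
\end{proof}

\section{The Slowest Systems}\label{sec:worst}

\subsection{Reduction to circulants}

The eigenvalues of $E$ on $V$ are the numbers $1-\sigma$, where $\sigma$ runs over the nonzero eigenvalues of $A^*M^{-1}A$. (The value $\sigma=0$ is excluded by Theorem~\ref{thm:one} with $K=\{0\}$.) These $\sigma$ are also the nonzero eigenvalues of $M^{-1}G$. So the spectral radius of $E$ on $V$ depends only on $G$ and $\omega$, and we denote it by $\varrho_\omega(G)<1$. It is invariant under diagonal unitary similarities of $G$.

Let $q=e^{2\pi\ii/m}$ and $\Omega=\diag(q,q^2,\dots,q^m)$. The vectors $f_k=m^{-1/2}\Omega^{-k}(1,\dots,1)^\top$, $0\le k<m$, are orthonormal. For $g=(g_0,\dots,g_{m-1})$ with $g_k\ge0$ and $\sum_kg_k=m$, define
\[
C(g)=\sum_{k=0}^{m-1}g_kf_kf_k^*,\qquad
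F_g(\zeta)=\frac1m\sum_{k=0}^{m-1}g_k\psi_k(\zeta),\qquad \psi_k(\zeta)=\frac{1+\zeta q^k}{1-\zeta q^k}.
\]
The matrix $C(g)$ is circulant, with unit diagonal and eigenvalues $g_k$. The next proof expands a circulant Schur multiplier in diagonal unitary similarities, a standard device (compare \cite{Ma}).

\begin{lem}\label{lem:circ}
Let $0<|\zeta|<1$ and $z=\zeta^m$.
\begin{itemize}
\item[\rm(i)] If $F_g(\zeta)=\tau$, then $z$ is an eigenvalue of the sweep with Gram matrix $C(g)$.
\item[\rm(ii)] If $z$ is an eigenvalue of the sweep with Gram matrix $G$, then $F_g(\zeta)=\tau$ for some $g\in[\lambda_m,\lambda_1]^m$ with $\sum_kg_k=m$.
\end{itemize}
\end{lem}

\begin{proof}
Put $G_k=\Omega^kG\Omega^{-k}$ and $Z=\diag(\zeta,\dots,\zeta^m)$. Since $G$ has unit diagonal, $\sum_kG_k=mI$. Expanding a geometric series gives
\[
\frac{1-z}m\sum_{k=0}^{m-1}\frac{q^{k(j-l)}}{1-\zeta q^k}=
\begin{cases}\zeta^{l-j},&l\ge j,\\ z\,\zeta^{l-j},&l<j.\end{cases}
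\]
Therefore $\frac{1-z}m\sum_k(1-\zeta q^k)^{-1}G_k=Z^{-1}(I+L^*+zL)Z$. Since $\psi_k=2(1-\zeta q^k)^{-1}-1$, this is equivalent to
\begin{equation}\label{eq:fourier}
\frac1m\sum_k\psi_k(\zeta)G_k-\tau I=\frac2{1-z}\,Z^{-1}\bigl(G-(1-z)M\bigr)Z .
\end{equation}
So $z$ is an eigenvalue of the sweep if and only if the left side of \eqref{eq:fourier} is singular. If $G=C(g)$, then $G_kf_0=g_kf_0$, which proves (i). For (ii), take a unit null vector $y$ of the left side and put $g_k=\dual{G_ky,y}$.
\end{proof}

\subsection{A lower bound for each spectrum}

\begin{thm}\label{thm:lower}
Let $r<m$, and let $\lambda_1\ge\dots\ge\lambda_r=\mu>0=\lambda_{r+1}=\dots=\lambda_m$ have sum $m$. Assume that $\Lambda\ge18\mu$; by \eqref{eq:compare}, this holds whenever $\lambda_1\ge111\mu$. Then there is a complex nearly singular family with unit rows such that $A(0)A(0)^*$ has these eigenvalues and KaK with the approximate kernel satisfies
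\[
\lim_{\epsilon\to0}\bigl(1-\spr(T(\epsilon))^2\bigr)\le\frac{4\tau\mu}{\bigl(\sqrt{\tau^2+\Lambda^2}-9\mu\bigr)^2}
\qquad\text{for every }\omega\in(0,2).
\]
\end{thm}

\begin{proof}
Take $g=(\mu,\lambda_1,\dots,\lambda_{r-1},0,\dots,0)$, and write $C(g)=BB^*$, where $B\in\C^{m\times r}$ has rows $a_j^*$. Let $A_0(\epsilon)$ consist of the rows $(a_j^*,0)$ with $j<m$, and let $A_1(\epsilon)$ be the row $(\sqrt{1-\epsilon^2}\,a_m^*,\epsilon)$. Since $g_{m-1}=0$, we have $f_{m-1}^*B=0$, so $a_m$ is a linear combination of the other $a_j$. Hence the family is nearly singular, and $\spr T(\epsilon)\to\varrho_\omega(C(g))$.

We look for a root of $F_g(\zeta)=\tau$ of the form $\zeta=1-\xi/m$ with $|\xi|\le2$. Separating the term $k=0$, write
\[
F_g(\zeta)=\frac{2\mu}\xi-\frac\mu m+J(\xi),\qquad J(\xi)=\frac1m\sum_{k=1}^{m-1}g_k\psi_k(\zeta).
\]
Since $\psi_k(1)=\ii\cot(k\pi/m)$, we have $J(0)=\ii(\Lambda-c_r\mu)$, where $|c_r|\le1/\pi$. For $k\ne0$ we have $|1-q^k|\ge4/m$, and hence $|1-\zeta q^k|\ge|1-q^k|/2$. Using $\sum_{k=1}^{m-1}|1-q^k|^{-2}=(m^2-1)/12$, we get
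\[
|J(\xi)-J(0)|\le\frac{\lambda_1}m\sum_{k=1}^{m-1}\frac{2|1-\zeta|}{|1-\zeta q^k|\,|1-q^k|}\le\frac{\lambda_1|\xi|}3 .
\]
Let $\xi_0=2\mu/(R-9\mu)$. Since $R\ge18\mu$, we have $\xi_0\le4\mu/R<2$, and \eqref{eq:compare} gives $\lambda_1\le6R+3\mu\le37R/6$. Therefore, on the disc $|\xi|\le\xi_0$,
\[
\Bigl|\tau+\frac\mu m-J(\xi)\Bigr|\ge R-\frac\mu\pi-\frac{74}9\mu\ge R-9\mu .
\]
So the continuous map $\xi\mapsto2\mu/(\tau+\mu/m-J(\xi))$ takes this disc into itself. By Brouwer's theorem it has a fixed point $\xi$, which is nonzero. The corresponding $\zeta\ne0$ solves $F_g(\zeta)=\tau$.

The real part of this equation is
\[
\frac1m\sum_kg_k\frac{1-|\zeta|^2}{|1-\zeta q^k|^2}=\tau .
\]
It forces $|\zeta|<1$. Keeping only the term $k=0$ then gives $m(1-|\zeta|^2)\le\tau|\xi|^2/\mu$. By Lemma~\ref{lem:circ}(i),
\[
1-\varrho_\omega(C(g))^2\le1-|\zeta|^{2m}\le m(1-|\zeta|^2)\le\frac{\tau\xi_0^2}\mu=\frac{4\tau\mu}{(R-9\mu)^2}.\qedhere
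\]
\end{proof}

The same bound holds for the relaxed correction of \cite{KL}, whose limiting error operator also has the eigenvalue $\zeta^m$.

\begin{coro}\label{cor:minimax}
Fix a spectrum as in Theorem~\ref{thm:lower}. Let $\rho_*(\omega)$ be the infimum of $\lim_{\epsilon\to0}(1-\spr(T(\epsilon))^2)$ over all complex nearly singular families with unit rows and this limit spectrum. Then
\[
\frac{4\tau\mu}{(R+200\mu)^2}\le\rho_*(\omega)\le\frac{4\tau\mu}{(R-9\mu)^2}\qquad\text{for all }\omega\in(0,2).
\]
In particular, both $\sup_\omega\rho_*(\omega)$ and $\rho_*(2/(1+\Lambda))$ equal $(2\mu/\Lambda)(1+O(\mu/\Lambda))$.
\end{coro}

\begin{proof}
Combine Theorem~\ref{thm:main}, the limits \eqref{eq:limit} and Theorem~\ref{thm:lower}. For the last claim, note that $4\tau/R^2\le2/\Lambda$, with equality at $\tau=\Lambda$.
\end{proof}

\begin{rem}[Real systems]\label{rem:real}
Suppose that $\lambda_1=\dots=\lambda_{r-2}$ and $\lambda_{r-1}=\lambda_r=\mu$, with $r\le m/2$. Then $g_k=g_{r-1-k}$ for $k<r$, so the numbers $e^{\ii\pi(r-1)(j-l)/m}C(g)_{jl}$ are real. Hence the family in Theorem~\ref{thm:lower} can be chosen real. Here $\Lambda=(\lambda_1/\pi)(\ln r+O(1))$ and $r-2\le m/\lambda_1\le r$. As $r\to\infty$, the best gain over all $\omega$ for these real families is
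\[
(2\pi+o(1))\,\frac\mu{\lambda_1\ln(m/\lambda_1)} .
\]
By \eqref{eq:log} and Theorem~\ref{thm:main}, every family with the same $m$, $\lambda_1$ and $\mu$ achieves at least this limiting gain for a suitable $\omega$. For an arbitrary spectrum, the real form of the complex example has $2m$ rows, doubled multiplicities and the same rate.
\end{rem}

\subsection{The exact worst case for independent rows}

The correction on the approximate kernel removes the whole error component outside $U=\row(A_0(\epsilon))$. The rows of $A_1(\epsilon)$ may therefore be left out of the sweep. The error operator of this \emph{reduced} method is $P_UE_0$, where $E_0$ is the sweep over $A_0(\epsilon)$. Since $E_0$ commutes with $P_U$, the convergence factor equals $\varrho_\omega(A_0(\epsilon)A_0(\epsilon)^*)$ for every $\epsilon$, whatever $A_1(\epsilon)$ is. Every Gram matrix with unit diagonal occurs in this way, as one sees by appending a perturbed copy of a row.

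In the next theorem, $m$ denotes the number of rows that are swept. Fix $0<\mu<1<\nu$ and put $s=m(1-\mu)/(\nu-\mu)\in(0,m)$. For $t\in\R$ define $g^{(t)}$ by
\[
g_k^{(t)}=\mu+(\nu-\mu)\,\bigl|[k,k+1]\cap[t,t+s]\bigr|,\qquad 0\le k<m,
\]
where the intervals are arcs of $\R/m\mathbb Z$ and $|\cdot|$ is length. The entries of $g^{(t)}$ lie in $[\mu,\nu]$ and sum to $m$.

\begin{thm}\label{thm:exact}
Let $\mathcal G$ be the set of Hermitian $m\times m$ matrices $G$ with unit diagonal and $\mu I\preceq G\preceq\nu I$. For every $\omega\in(0,2)$,
\[
\max_{G\in\mathcal G}\varrho_\omega(G)=\max_{0\le t\le1}\varrho_\omega\bigl(C(g^{(t)})\bigr).
\]
\end{thm}

\begin{proof}
On the compact set $\mathcal G$, the function $\varrho_\omega(G)=\spr(I-M^{-1}G)$ is continuous. So it attains a maximum $\varrho_*<1$, and we may assume that $\varrho_*>0$. Let $\mathcal P=\{g\in[\mu,\nu]^m:\sum_kg_k=m\}$. Then $C(g)\in\mathcal G$ for all $g\in\mathcal P$. Choose an eigenvalue $\zeta^m$ of modulus $\varrho_*$ for a maximizing matrix. By Lemma~\ref{lem:circ}(ii), $F_g(\zeta)=\tau$ for some $g\in\mathcal P$, and by Lemma~\ref{lem:circ}(i), $\varrho_\omega(C(g))=\varrho_*$. It remains to identify $g$.

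The point $\tau$ belongs to the convex polygon $\Pi(\zeta)=\{F_h(\zeta):h\in\mathcal P\}\subset\C$. This polygon is the convex hull of finitely many points that depend continuously on $\zeta$. If $\tau$ were an interior point, it would also belong to $\Pi(\zeta')$ for some $\zeta'$ with $|\zeta|<|\zeta'|<1$. By Lemma~\ref{lem:circ}(i), this would contradict the maximality of $\varrho_*$. Hence $\Pi(\zeta)$ has a supporting line at $\tau$. In other words, there is a complex number $\chi\ne0$ such that $g$ maximizes $\sum_kh_k\ell_k$ over $h\in\mathcal P$, where $\ell_k=\re(\chi\psi_k(\zeta))$.

Let $\ell=\min\{\ell_k:g_k>\mu\}$. Then $g_k=\mu$ whenever $\ell_k<\ell$. Also $g_k=\nu$ whenever $\ell_k>\ell$, since otherwise moving mass to the index $k$ would increase the sum.

The points $\psi_k(\zeta)$ are the images of the points $\zeta q^k$ under a M\"obius map whose pole is not on the circle of radius $|\zeta|$. So they are distinct and lie on a circle in cyclic order. A closed half-plane meets a circle in an arc. Hence the indices with $\ell_k\ge\ell$ are cyclically consecutive, and $\ell_k=\ell$ can hold only for the first and the last of them. Thus $g$ equals $\mu$ outside a cyclic interval of indices and equals $\nu$ inside it, except possibly at its two ends. Since $\sum_kg_k=m$, this means that $g=g^{(t)}$ for some real $t$.

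Finally, shifting $t$ by an integer conjugates $C(g^{(t)})$ by a power of $\Omega$, which preserves $\varrho_\omega$. So we may take $t\in[0,1]$.
\end{proof}

\begin{eg}
For $\nu=m-(m-1)\mu$, the constraint $G\preceq\nu I$ follows from the other constraints, and $s=1$. The matrix $C(g^{(0)})$ then has all off-diagonal entries equal to $1-\mu$, which is the example of Sun and Ye \cite{SY}. Theorem~\ref{thm:exact} shows that the exact worst case under the single condition $G\succeq\mu I$ is either this matrix or a circulant in which the excess $\nu-\mu$ is divided between two adjacent frequencies.
\end{eg}

\section{Conclusion}\label{sec:conc}

The kernel-augmented Kaczmarz method is robust for every relaxation parameter in $(0,2)$. Its worst-case gain in the singular limit is determined by the cotangent sum $\Lambda$, up to a relative error $O(\mu/\Lambda)$. For the reduced method with independent rows the worst case is known exactly, and for families of full row rank the smallest robust parameter-independent kernel is explicit.

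Two questions remain open. We do not know the sharp constant for real matrices with an arbitrary prescribed spectrum. We also do not know an exact analogue of Theorem~\ref{thm:exact} for dependent rows, where the admissible Gram matrices no longer form a convex set.

\end{document}
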